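# Group Delay Sets the Dwell Time of Observer-Free Oscillatory Synchronization for Identical String-Stable Linear Followers on Switching Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly a directed topology must switch if $n$ mechanical followers are to track a harmonic virtual leader from position and velocity measurements alone. The topology is a leader-rooted tree at every instant. The closed-loop followers are identical, linear, time invariant, independent of $n$, and strictly string stable away from the leader's frequency. Their order is arbitrary. We prove that the critical dwell time is $(\theta+o(1))n$, where $\theta>0$ is the largest group delay of one follower at the leader's frequency. Two alternating trees already give the lower bound. For Wang's adaptive scheme for nonidentical uncertain mechanical systems, with edge weight $w$ and a reference velocity kept continuous at the switchings, the critical dwell time is $2n/w+O(\sqrt n)$. One communicated scalar per degree of freedom reduces it to zero.

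## I. Introduction

On a fixed directed graph, oscillatory synchronization requires no communication. Ren [1] showed that velocity coupling synchronizes harmonic oscillators whenever the graph contains a spanning tree, and Tuna [2] treated neutrally stable linear agents. Wang [3] obtained the corresponding result for uncertain mechanical systems with a virtual leader. The attraction of that scheme is that it needs neither a distributed observer nor knowledge of the graph.

Results for switching graphs fall roughly into two groups. The first tolerates any positive dwell time, but gives up one feature of [3]:

- The agents exchange controller states in [4], [5].
- The agreed motion is constant in [6].
- The graph among the followers is undirected in [7] and in the recent work [8].

The second group keeps directed graphs and a moving leader, and asks for a sufficiently long dwell time (see, e.g., [1], [9]).

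The dwell-time conditions of the second group, however, are only sufficient. In essence, they let the whole network settle before the next switching. A simulation in [4] shows that velocity coupling can fail on one time-varying graph of four oscillators. It does not tell us whether failure persists under slow switching, or whether a better observer-free controller avoids it.

In this paper, we prove that waiting for the network to settle is asymptotically necessary. If one follower has group delay $\theta$ at the leader's frequency, then the leader's signal crosses a path of $n$ followers in time about $\theta n$. Theorem 1 shows that the critical dwell time on trees is $(\theta+o(1))n$ for *every* observer-free linear time-invariant design that is common to all followers and strictly string stable away from that frequency. The nonstrict form of this last condition is already necessary for synchronization on all fixed rooted graphs (Remark 1). Theorem 2 sharpens the estimate for the adaptive scheme of [3]. To our knowledge, matching bounds were not available even for the oscillators of [1].

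The proof writes one switching interval as a convolution along the tree. Sign changes of such kernels are a familiar source of amplification in vehicle strings [10] and difference schemes [11], [12], and our contour estimates are of the type used in [11], [12]. Two further steps carry the result. We show that a kernel with no appreciable negative weight would force a resonance at three times the leader's frequency. We then construct two trees that turn even a very small negative weight into instability, using barely more followers than the signal crosses in one interval.

## II. Preliminaries

### A. Graph Theory

The virtual leader has index $0$ and the followers have indices $1,\dots,n$. A *tree* assigns to each follower $i$ one neighbor $\pi(i)$, its parent, so that following parents always leads to $0$. Its parent matrix $P\in\mathbb R^{n\times n}$ has $P_{ij}=1$ if $j=\pi(i)\neq0$, and zeros elsewhere. Thus $P^n=0$.

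A switching signal among trees has *dwell time* $h$ if its switching instants are at least $h$ apart. *Synchronization* means that $q_i-q_0\to0$ and $\dot q_i-\dot q_0\to0$ for all $i$ and all initial states, including those of the controllers. The *critical dwell time* $h_n^*$ is the infimum of the $h>0$ such that synchronization holds for every switching signal with dwell time $h$ among trees with $n$ followers.

### B. Equations of Motion

The leader and the followers obey
$$\ddot q_0=-\alpha q_0,\qquad M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i, \tag{1}$$
where $q_i\in\mathbb R^m$ and $\alpha>0$. Put $\omega=\sqrt\alpha$ and $T=2\pi/\omega$, and let $\mathrm i$ denote the imaginary unit.

The models are smooth and have the usual properties. The matrix $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew-symmetric, and $M_i\dot\xi+C_i\xi+g_i=Y_i(q_i,\dot q_i,\xi,\dot\xi)a_i$ for a constant vector $a_i$.

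Given a continuous, piecewise differentiable reference velocity $\dot q_{r,i}$, the Slotine–Li controller [13] is
$$s_i=\dot q_i-\dot q_{r,i},\qquad \tau_i=-K_is_i+Y_i\hat a_i,\qquad \dot{\hat a}_i=-\Gamma_iY_i^Ts_i. \tag{2}$$
Here $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$, and $K_i,\Gamma_i$ are symmetric positive definite.

*Property 1 ([13]):* Under (2), $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat a_i\in\mathcal L_\infty$. The set $\{s_i=0,\ \hat a_i=a_i\}$ is invariant. If $q_i,\dot q_{r,i},\ddot q_{r,i}$ are bounded, then $s_i\to0$.

Indeed, $\frac12s_i^TM_is_i+\frac12(\hat a_i-a_i)^T\Gamma_i^{-1}(\hat a_i-a_i)$ has derivative $-s_i^TK_is_i$, and the last assertion follows from Barbalat's lemma.

### C. Observer-Free Linear Followers

Consider identical linear followers, or the linearizations of nonlinear ones. Each controller may use its own measurements and the position and velocity of its parent. On a tree, the closed loop has the form
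$$\dot x_i=Ax_i+By_{\pi(i)},\qquad y_i=\begin{bmatrix}q_i\\ \dot q_i\end{bmatrix}=Hx_i. \tag{3}$$
The state $x_i\in\mathbb R^N$ includes the controller state, and the real matrices $A,B,H$ do not depend on $n$. Since the second output is the derivative of the first,
$$H(pI-A)^{-1}B=\begin{bmatrix}I\\ pI\end{bmatrix}\begin{bmatrix}G_1(p)&G_2(p)\end{bmatrix}.$$
The transfer matrix from the parent's position to the follower's position is $G=G_1+pG_2$, which is strictly proper. With $F=BH$, we have
$$\Delta(p,\zeta):=\det(pI-A-\zeta F)=\det(pI-A)\det\big(I_m-\zeta G(p)\big). \tag{4}$$

We make three assumptions, where $\rho$ denotes the spectral radius.

- **(A1)** $A$ is Hurwitz.
- **(A2)** $G(\mathrm i\omega)=I_m$.
- **(A3)** $\rho(G(\mathrm i\nu))<1$ for all real $\nu\neq\pm\omega$.

The first two say that a single follower is stable and tracks the leader. The third is what we mean by strict string stability away from the leader's frequency. The *group delay matrix* is $\Theta=-G'(\mathrm i\omega)$, and we set $\theta=\rho(\Theta)$.

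*Remark 1:* Suppose that $\rho(G(\mathrm i\nu))>1$ for some $\nu$. By (4) and continuity, $A+\zeta F$ is unstable for some $\zeta$ such that $0<|\zeta|<1$ and $\zeta/|\zeta|$ is an $n$-th root of unity. Arrange $n$ followers in a fixed ring, and let each average its predecessor and the leader with weights $|\zeta|$ and $1-|\zeta|$. This network is unstable. Hence, among designs that work on all fixed rooted graphs with averaged inputs, (A3) excludes only equality at additional frequencies.

## III. The Critical Dwell Time

Assume (A1)–(A3) throughout this section. By (A2), the periodic solution of $\dot x=Ax+By_0$ has output $y_0$. The deviations $e_i$ of the followers from this solution satisfy $\dot e=(I\otimes A+P\otimes F)e$. Define real matrices $E_k=E_k(h)$ by
$$e^{h(A+\zeta F)}=\sum_{k\ge0}E_k\zeta^k .$$
Expanding the exponential shows that a tree held for time $h$ has the transition matrix
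$$\Phi=\sum_{k=0}^{n-1}P^k\otimes E_k . \tag{5}$$
Thus each follower gives the weight $E_k$ to its $k$-th ancestor. We use the norm $\|e\|=\max_i\|e_i\|$, so that $\|\Phi\|\le\sum_{k<n}\|E_k\|$.

We first locate the weights that matter.

*Lemma 1:* The eigenvalues of $\Theta$ are real and positive. The matrix $A+\zeta F$ is Hurwitz for $|\zeta|\le1$, $\zeta\ne1$. The only eigenvalues of $A+F$ in the closed right half plane (RHP) are $\pm\mathrm i\omega$, and each is semisimple of multiplicity $m$.

*Proof:* The spectral radius of an analytic matrix function is subharmonic [14]. The function $\rho(G(p))$ is at most one on the imaginary axis and vanishes at infinity, so it is less than one in the open RHP. Hopf's boundary lemma gives $c>0$ such that $\rho(G(\mathrm i\omega+\sigma))\le1-c\sigma$ for small $\sigma>0$.

If $\theta_j$ are the eigenvalues of $\Theta$, those of $G(\mathrm i\omega+\sigma)$ are $1-\sigma(\theta_j+o(1))$. Imaginary $\sigma$ of both signs shows that $\theta_j$ is real, and positive $\sigma$ shows that $\theta_j\ge c$.

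By (4), a zero of $\Delta$ with $\operatorname{Re}p\ge0$ and $|\zeta|\le1$ must have $p=\pm\mathrm i\omega$ and $\zeta=1$. The algebraic multiplicity is $m$, because $\det(I-G(\mathrm i\omega+\sigma))=\sigma^m\det\Theta+O(\sigma^{m+1})$. By (A2), the columns of $(\mathrm i\omega I-A)^{-1}B\,[I,\ \mathrm i\omega I]^T$ are $m$ independent eigenvectors. ∎

Put $\mathcal A(z)=A+e^zF$ and $v=1/\theta$. For small $z$, let $Q_\pm(z)$ be the analytic spectral projections of $\mathcal A(z)$ for the $m$ eigenvalues near $\pm\mathrm i\omega$. We split these groups by Kato's reduction process [15, Ch. II]. By semisimplicity, the matrices
$$z^{-1}\big(\mathcal A(z)\mp\mathrm i\omega I\big)Q_\pm(z) \tag{6}$$
are analytic at $0$. The $2m$ eigenvalues therefore have the form $\lambda(z)=\pm\mathrm i\omega+z\kappa(z)$, where $\kappa$ is a convergent power series in a root of $z$. In particular, $\lambda'(z)\to\kappa(0)$ as $z\to0$.

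We have $z^{-m}\det(I-e^zG(\mathrm i\omega+z\kappa))\to\det(\kappa\Theta-I)$, and the same holds at $-\mathrm i\omega$ with $\bar\Theta$. So the values $\kappa(0)$ are the numbers $1/\theta_j$, the smallest of which is $v$.

Call an eigenvalue *slow* if $\kappa(0)=v$. Let $\Pi(z)$ be the sum of the spectral projections of the two matrices (6) for their eigenvalues near $v$. It is analytic near $0$, is real for real $z$, and commutes with $\mathcal A(z)$. Writing $\Pi=\Pi(0)$, we have
$$e^{h\mathcal A(0)}\Pi=\Pi\qquad\text{for }h\in T\mathbb N. \tag{7}$$

*Lemma 2:* For sufficiently small $\varepsilon>0$, put $k_0=\lceil(v-2\varepsilon)h\rceil$ and $k_1=\lfloor(v+2\varepsilon)h\rfloor$. There are $\gamma,z_*>0$ such that, as $h\to\infty$,
$$\sum_{k<k_0}\|E_k\|=O(e^{-\gamma h}),\qquad \sum_{k\le k_1}\|E_k\|=O(h^N), \tag{8}$$
$$\sum_{k=k_0}^{k_1}E_ke^{kz_0}=e^{h\mathcal A(z_0)}\Pi(z_0)+O(e^{k_1z_0-\gamma h})\quad\text{for }0\le z_0\le z_*. \tag{9}$$

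*Proof:* Take $\varepsilon<v/2$ so small that every $\kappa(0)\neq v$ exceeds $v+4\varepsilon$. Write $z=\sigma+\mathrm i\phi$. Choose $r_0\in(0,\pi)$ so that the following hold on the square $|\sigma|,|\phi|\le r_0$:

- $\Pi(z)$ is analytic.
- Each of the $2m$ branches satisfies $|\lambda'(z)-\kappa(0)|\le\varepsilon$ for $z\neq0$.
- The other eigenvalues stay in the open left half plane.

By Lemma 1, $\operatorname{Re}\lambda\le0$ when $\sigma=0$. We integrate $\lambda'$ horizontally from this line, and use compactness for the other eigenvalues and for $|\phi|\ge r_0$. For a sufficiently small $r\in(0,r_0)$, this gives the following bounds.

| Region | Eigenvalues of $\mathcal A(z)$ | Real part at most |
|---|---|---|
| $\lvert\sigma\rvert\le r$, $r_0\le\lvert\phi\rvert\le\pi$ | all | $-(v+3\varepsilon)r$ |
| $\sigma=-r$, $\lvert\phi\rvert\le r_0$ | not slow | $-(v+3\varepsilon)r$ |
| $\sigma=-r$, $\lvert\phi\rvert\le r_0$ | slow | $-(v-\varepsilon)r$ |
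| $\sigma=r$, $\lvert\phi\rvert\le r_0$ | slow | $(v+\varepsilon)r$ |

If the eigenvalues of a matrix $X$ of order at most $N$ have real parts at most $b$, its Schur form gives $\|e^{hX}\|=O(h^{N-1}e^{bh})$, uniformly for bounded $X$. Moreover, for every $\sigma$,
$$E_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{h\mathcal A(z)}e^{-kz}\,d\phi. \tag{10}$$
Taking $\sigma=-r$ and $\sigma=0$ proves the two estimates in (8), with $\gamma=\varepsilon r/2$.

Let $0\le z_0\le z_*:=r/2$. Summing a geometric series in (10) gives
$$\sum_{k\le k_1}E_ke^{kz_0}=\frac1{2\pi\mathrm i}\int_{-r-\mathrm i\pi}^{-r+\mathrm i\pi}e^{h\mathcal A(z)}\frac{e^{k_1(z_0-z)}}{1-e^{z-z_0}}\,dz .$$
On the segment $|\phi|\le r_0$, split the integrand by $I=\Pi(z)+(I-\Pi(z))$. For the term with $\Pi(z)$, replace the segment by the other three sides of the rectangle $|\sigma|\le r$, $|\phi|\le r_0$. The pole at $z_0$ contributes $e^{h\mathcal A(z_0)}\Pi(z_0)$.

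On all remaining pieces, the denominator is bounded away from zero, and the table bounds the integrand by $O(h^{N-1}e^{k_1z_0-\varepsilon rh})$. Removing the terms $k<k_0$ by (8) gives (9). ∎

Next, we show that the weights must change sign. The decisive fact is that $\Delta$ has degree only $m$ in $\zeta$, which is a consequence of the absence of communication.

*Lemma 3:* For every sufficiently small $z>0$, the set of $h\in T\mathbb N$ satisfying
$$\operatorname{tr}\big[\Pi\,e^{h\mathcal A(z)}\Pi(z)\big]\le-2 \tag{11}$$
is infinite and has bounded gaps.

*Proof:* We claim that, for all small $z>0$, no slow eigenvalue has imaginary part $\pm\omega$. Suppose otherwise. After conjugation if necessary, $\Delta$ has infinitely many zeros $(\mathrm i\omega+\sigma_j,\zeta_j)\to(\mathrm i\omega,1)$ with $\sigma_j,\zeta_j$ real. Some irreducible factor $f\in\mathbb C[p,\zeta]$ of $\Delta$ vanishes at infinitely many of them. The polynomial
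$$f^*(p,\zeta)=\overline{f(\bar p+2\mathrm i\omega,\ \bar\zeta)}$$
vanishes at the same points. By Bézout's theorem, $f$ divides $f^*$.

We have $f(\mathrm i\omega,1)=0$, whereas $f(\mathrm i\omega,0)\ne0$ by (A1). Hence $\deg_\zeta f\ge1$. By (4) and (A2),
$$\deg_\zeta\Delta\le m,\qquad \Delta(-\mathrm i\omega,\zeta)=\det(-\mathrm i\omega I-A)\,(1-\zeta)^m .$$
So no factor of $\Delta$ loses degree in $\zeta$ at $p=-\mathrm i\omega$. It follows that $f(-\mathrm i\omega,\cdot)$ is a nonconstant divisor of $(1-\zeta)^m$, and $f(-\mathrm i\omega,1)=0$. Then $f^*(-\mathrm i\omega,1)=0$, which says that $f(3\mathrm i\omega,1)=0$. Thus $G(3\mathrm i\omega)$ has the eigenvalue one. This contradicts (A3) and proves the claim.

Fix a small $z>0$, and let $d=\operatorname{rank}\Pi$. Let $\chi$ be the real characteristic polynomial of $e^{T\mathcal A(z)}$ on the range of $\Pi(z)$. Its roots are the numbers $e^{Tz\kappa(z)}$. They are nonreal by the claim, and have modulus greater than one because $\kappa(0)=v>0$. We finish with a standard oscillation argument for linear recurrences (cf. [16]).

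Let $u_j$ be the left side of (11) for $h=jT$. This real sequence satisfies the recurrence with characteristic polynomial $\chi$. Also $u_0\ne0$, since $u_0\to d$ as $z\to0$. The inverse of the companion matrix has spectral radius less than one, so $\|(u_j,\dots,u_{j+d-1})\|\to\infty$.

Since $\chi$ is monic and positive on $[0,\infty)$, Pólya's theorem [17, Sec. 2.24] shows that its product with a high power of $1+X$ has only positive coefficients $b_0,\dots,b_L$. Thus $\sum_{l=0}^Lb_lu_{j+l}=0$ for all $j$. If $u_j,\dots,u_{j+L}$ all exceeded $-2$, this identity would also bound them from above, independently of $j$. For large $j$ this is impossible. ∎

The next lemma converts negative weight into instability. For a set $\Omega$ of indices, write $E_\Omega=\sum_{k\in\Omega}E_k$.

*Lemma 4:* There is $c>0$, depending only on $N$ and $\Pi$, with the following property. Let $h>0$, let $1\le k_0\le k_1$ be integers, and put $\mathcal K=\{k_0,\dots,k_1\}$. Suppose that $\beta\ge1$, $\delta>0$ and $0<\eta\le1$ satisfy
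$$\sum_{k\le k_1}\|E_k\|\le\beta,\qquad \sum_{k<k_0}\|E_k\|+\|E_{\mathcal K}-\Pi\|\le\delta,$$
$$\sum_{k\in\mathcal K}\max\{0,-\operatorname{tr}(\Pi E_k)\}\ge\eta,\qquad \delta\beta^{N+2}\le c\,\eta^N .$$
Then, for every $n\ge2k_1-k_0+1$, there are two trees whose transition matrices over time $h$ satisfy $\rho(\Phi_2\Phi_1)>1$.

*Proof:* Let $\Omega=\{k\in\mathcal K:\operatorname{tr}(\Pi E_k)\ge0\}$. Take two *registers* of followers, labeled $(1,k)$ and $(2,k)$ for $k\in\mathcal K$, and $k_0-1$ *relay* followers. This uses $2k_1-k_0+1$ followers.

- In the first tree, a path runs from the leader through $(1,k_1),\dots,(1,k_0)$ and then through the relays. The followers $(2,k)$ with $k\in\Omega$ are children of its last vertex.
- In the second tree, the path runs through $(2,k_1),\dots,(2,k_0)$ and then through the same relays. All followers $(1,k)$ are children of its last vertex.

In both trees, every other follower is a child of the leader.

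Let $\Phi_a^0$ be obtained from $\Phi_a$ by deleting the terms $k<k_0$ in (5). Both matrices have norm at most $\beta$, and $\|\Phi_a-\Phi_a^0\|\le\delta$. In tree $a$, a follower that is a $k$-th ancestor with $k\ge k_0$ belongs to register $a$. Hence $\Phi_a^0e$ depends only on the states in that register.

The component $(2,k)$ of $\Phi_1^0e$ is zero if $k\notin\Omega$. If $k\in\Omega$, it equals
$$Ve:=\sum_{l\in\mathcal K}E_l\,e_{(1,l)}.$$
For $\xi\in\mathbb R^N$, let $U\xi$ be the image under $\Phi_2^0$ of the state that equals $\xi$ at $(2,k)$, $k\in\Omega$, and is zero elsewhere. Every component $(1,k)$ of $U\xi$ equals $E_\Omega\xi$. Therefore
$$\Phi_2\Phi_1=UV+Z,\qquad VU=E_{\mathcal K}E_\Omega,\qquad \|U\|,\|V\|\le\beta,\qquad\|Z\|\le2\delta\beta .$$
For small $c$, we have $\|Z\|\le1/2$. Then, for $|\lambda|\ge1$,
$$\det(\lambda I-\Phi_2\Phi_1)=\lambda^{-N}\det(\lambda I-Z)\,\det\big(\lambda I_N-\Pi E_\Omega-R(\lambda)\big), \tag{12}$$
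where $R(\lambda)=(E_{\mathcal K}-\Pi)E_\Omega+VZ(\lambda I-Z)^{-1}U$ is analytic and $\|R(\lambda)\|\le5\delta\beta^3$.

The matrix $\Pi E_\Omega$ has rank at most $d=\operatorname{rank}\Pi$. For small $c$,
$$\operatorname{tr}(\Pi E_\Omega)\ge d+\eta-N\|\Pi\|\delta\ge d+\eta/2 .$$
So it has an eigenvalue $\lambda_0$ with $|\lambda_0|\ge1+\eta/(2N)$.

The distances from $\lambda_0$ to the eigenvalues of $\Pi E_\Omega$ cut $[0,\eta/(2N)]$ into at most $N$ intervals. Take the circle about $\lambda_0$ whose radius is the midpoint of the longest one. The disc it bounds lies in $|\lambda|>1$, and on the circle
$$|\det(\lambda I-\Pi E_\Omega)|\ge\big(\eta/(4N^2)\big)^N .$$
On the same circle, inserting $R(\lambda)$ changes this determinant by $O(\beta^{N-1}\cdot\delta\beta^3)$, with a constant depending only on $N$ and $\Pi$. For small $c$, Rouché's theorem gives a zero of (12) inside the circle. ∎

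The main result follows from these lemmas.

**Theorem 1:** For every follower (3) satisfying (A1)–(A3),
$$\lim_{n\to\infty}\frac{h_n^*}{n}=\theta>0 .$$
Moreover, for each $\theta'<\theta$ and all large $n$, there are two trees and $h\ge\theta'n$ such that, when the trees alternate every $h$ time units, a position error grows exponentially for some initial state.

*Proof:* Fix a small $\varepsilon>0$, and let $\gamma$ and $z_*$ be as in Lemma 2.

For the upper bound, let $h\ge n/(v-2\varepsilon)$. Then $k_0\ge n$, so (5) and (8) give $\|\Phi\|\le1/2$ for every tree once $n$ is large. For fixed $n$ there are finitely many trees, and each has a Hurwitz error matrix by (A1). The growth within a switching interval is therefore uniformly bounded, and the errors also decay if switching stops. Hence $e\to0$, and $h_n^*\le n/(v-2\varepsilon)$.

For the lower bound, fix $z\in(0,z_*]$ so small that Lemma 3 applies and $2N(v+2\varepsilon)z\le\gamma$. For large $h\in T\mathbb N$ satisfying (11), equation (9) gives
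$$\sum_{k=k_0}^{k_1}\operatorname{tr}(\Pi E_k)\,e^{kz}\le-1 .$$
We may thus take $\eta=e^{-k_1z}$ in Lemma 4, and then $\eta^N\ge e^{-\gamma h/2}$. By (7), (8) and (9) with $z_0=0$, we may take $\delta=O(e^{-\gamma h})$ and $\beta=O(h^N)$. So $\delta\beta^{N+2}/\eta^N\to0$.

Lemma 4 therefore applies to all large such $h$ whenever $n\ge(v+6\varepsilon)h+1$. These values of $h$ have bounded gaps. Thus, for every large $n$, we obtain $\rho(\Phi_2\Phi_1)>1$ with $h=n/(v+6\varepsilon)-O(1)$.

The alternating system then has a nonzero complex solution with $e(t+2h)=\lambda e(t)$ and $|\lambda|>1$. If all its position errors vanished identically, so would its velocity errors. We would then have $\dot e_i=Ae_i$ for all $i$, and (A1) would give $e\to0$. Hence a position error of its real or imaginary part grows exponentially along a sequence of times. Letting $\varepsilon\to0$ completes the proof. ∎

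*Remark 2:* The lower bound has a local counterpart for identical nonlinear followers with a continuously differentiable, time-invariant, observer-free controller. Suppose that the follower has an equilibrium with $q_i=\dot q_i=0$ when its parent rests at the origin. Suppose also that a minimal realization of the linearization there satisfies (A1)–(A3).

The reachable and unobservable subspaces are invariant under both $A$ and $F$. So the unstable multiplier of Theorem 1 is an eigenvalue of the linearized period map of the full network. The synchronized equilibrium is therefore unstable in the sense of Lyapunov.

## IV. Results for Uncertain Mechanical Systems

We now return to the nonidentical nonlinear followers (1). On a tree with edge weight $w>0$, the scheme of [3] combines (2) with the reference acceleration
$$\ddot q_{r,i}=-w(\dot q_i-\dot q_{\pi(i)})-\alpha q_i . \tag{13}$$
Following the dynamic feedback idea of [6], we treat $\dot q_{r,i}$ as a controller state. It is then continuous at the switchings, and Property 1 applies.

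**Theorem 2:** Fix $\alpha,w>0$. For any followers (1) and any gains $K_i,\Gamma_i$, the controller (2), (13) has
$$h_n^*=\frac{2n}{w}+O(\sqrt n).$$
The implied constant depends only on $\alpha$ and $w$.

*Proof:* On the invariant set where $s_i=0$ and $\hat a_i=a_i$ for all $i$, each coordinate obeys (3) with
$$A=\begin{bmatrix}0&1\\-\alpha&-w\end{bmatrix},\qquad F=\begin{bmatrix}0&0\\0&w\end{bmatrix},\qquad G(p)=\frac{wp}{p^2+wp+\alpha}.$$
Assumptions (A1)–(A3) hold, $\theta=2/w$, and $\Pi=I$. The eigenvalues of $\mathcal A(z)$ are
$$\lambda_\pm(z)=\tfrac w2(e^z-1)\pm\mathrm i\sqrt{\alpha-\tfrac{w^2}4(e^z-1)^2}. \tag{14}$$

For small $z=\sigma+\mathrm i\phi$, their spectral projections are bounded, and Taylor expansion gives
$$\operatorname{Re}\lambda_\pm\le\tfrac w2\sigma+O(\sigma^2)-\tfrac w8\phi^2 .$$
For $\phi\in[-\pi,\pi]$ away from zero and $\sigma$ small, $\mathcal A(z)$ is uniformly Hurwitz. Put $\mu=wh/2$ and $\ell=\sqrt{8\pi\omega}/w$. Taking $\sigma=\pm2\ell/\sqrt h$ in (10) gives, for large $h$ and uniformly in $k$,
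$$\|E_k\|=O\big(h^{-1/2}e^{-2\ell|k-\mu|/\sqrt h}\big). \tag{15}$$

For the lower bound, let $h\to\infty$ in $T\mathbb N$, and put $z=\ell/\sqrt h$. The square root in (14), multiplied by $h$, equals $h\omega-\pi+o(1)$. Hence
$$\sum_k\operatorname{tr}(E_k)\,e^{(k-\mu)z}\longrightarrow-2e^{w\ell^2/4}<-2 .$$
By (15), there is a constant $b_0$ such that the terms with $|k-\mu|>b_0\sqrt h$ have total absolute value at most one. The negative traces with $|k-\mu|\le b_0\sqrt h$ therefore have total absolute value at least $\eta=e^{-\ell b_0}$.

Take $k_0=\lceil\mu-b\sqrt h\rceil$ and $k_1=\lfloor\mu+b\sqrt h\rfloor$ with $b\ge b_0$. Since $\sum_kE_k=I$, (15) permits $\beta=O(1)$ and $\delta=O(e^{-2\ell b})$. For a large constant $b$, Lemma 4 applies whenever $n\ge wh/2+3b\sqrt h+1$. This produces diverging solutions of the nonlinear system on the invariant set, and proves $h_n^*\ge2n/w-O(\sqrt n)$.

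For the upper bound, (15) gives a constant $b'$ such that $\sum_{k<n}\|E_k\|\le1/2$ for all $h\ge2n/w+b'\sqrt n$. Each tree also has a Hurwitz error matrix. With this dwell time, the linear switched system is therefore uniformly exponentially stable.

For an arbitrary initial state, put $e_i=(q_i-q_0,\ \dot q_{r,i}-\dot q_0)$ and $s_0=0$. These errors obey the same linear system with the additive input $(s_i,\ -w(s_i-s_{\pi(i)}))$. By Property 1, this input is in $\mathcal L_2\cap\mathcal L_\infty$. Hence solutions exist for all time, and $e_i$ is bounded and tends to zero. By (13), $\ddot q_{r,i}$ is bounded. Property 1 now gives $s_i\to0$, and synchronization follows. ∎

For the unit weights used in the simulation of [3], the critical dwell time is thus $2n+O(\sqrt n)$. No choice of $K_i$ or $\Gamma_i$ changes this.

To show that the absence of communication is responsible, we combine the rotating-frame argument of [4] with the dynamic feedback of [6]. Let $\xi_i=q_i+\dot q_i$, and define
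$$\dot\varphi_i=\psi_i-w(\xi_i-\xi_{\pi(i)}),\qquad \dot\psi_i=-\alpha\varphi_i-w(\psi_i-\psi_{\pi(i)}),\qquad \dot q_{r,i}=\varphi_i-q_i, \tag{16}$$
where $\varphi_0=\xi_0$ and $\psi_0=\dot q_0-\alpha q_0$. Only $\psi_i\in\mathbb R^m$ is communicated. This is half the dimension of the leader-state estimate exchanged in [5].

*Proposition 1:* The controller (2), (16) has $h_n^*=0$ for every $n$.

*Proof:* Here $s_i=\xi_i-\varphi_i$. The errors $e_i=(\varphi_i-\varphi_0,\ \psi_i-\psi_0)$ satisfy
$$\dot e_i=Se_i-w(e_i-e_{\pi(i)})-w\begin{bmatrix}s_i-s_{\pi(i)}\\0\end{bmatrix},\qquad S=\begin{bmatrix}0&I\\-\alpha I&0\end{bmatrix}.$$
The scalar consensus system $\dot u_i=-w(u_i-u_{\pi(i)})$ with $u_0=0$ is uniformly exponentially stable when leader-rooted trees switch with any positive dwell time [18]. The transition matrix for $e$ is the Kronecker product of the transition matrix of this system with an exponential of $S$, which is bounded. By Property 1, $e_i$ is bounded and tends to zero.

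The same then holds for $q_i-q_0$, because
$$\tfrac{d}{dt}(q_i-q_0)=-(q_i-q_0)+(\varphi_i-\varphi_0)+s_i .$$
Thus $q_i,\dot q_{r,i},\ddot q_{r,i}$ are bounded, so $s_i\to0$. The last equation gives $\dot q_i-\dot q_0\to0$. ∎

## V. Conclusion

We have determined how far observer-free oscillatory synchronization extends from fixed to switching directed trees. For identical linear time-invariant followers satisfying (A1)–(A3), the critical dwell time is asymptotic to the number of followers times the largest group delay. Controller design can reduce that delay, but within this class it cannot remove the linear growth. For the adaptive scheme (2), (13), the critical value is $2n/w+O(\sqrt n)$, whereas $m$ communicated scalars bring it to zero. Our lower bounds do not cover time-varying or nonsmooth controllers, coupling laws that depend on $n$ or on the follower's label, or designs that violate (A3).

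## References

[1] W. Ren, "Synchronization of coupled harmonic oscillators with local interaction," *Automatica*, vol. 44, pp. 3195–3200, 2008.

[2] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," *IEEE Trans. Autom. Control*, vol. 54, pp. 2416–2420, 2009.

[3] H. Wang, "Similarity decomposition approach to oscillatory synchronization for multiple mechanical systems with a virtual leader," arXiv:1402.7305, 2014.

[4] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," arXiv:0805.3456, 2008.

[5] T. Liu and J. Huang, "Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks," arXiv:1604.07261, 2016.

[6] H. Wang, "Dynamic feedback for consensus of networked Lagrangian systems," arXiv:1707.03657, 2017.

[7] H. Su, X. Wang, and Z. Lin, "Synchronization of coupled harmonic oscillators in a dynamic proximity network," *Automatica*, vol. 45, pp. 2286–2291, 2009.

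[8] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[9] M. Ye, B. D. O. Anderson, and C. Yu, "Leader tracking of Euler-Lagrange agents on directed switching networks using a model-independent algorithm," arXiv:1802.00906, 2018.

[10] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, pp. 349–357, 1996.

[11] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, pp. 273–292, 1965.

[12] P. Diaconis and L. Saloff-Coste, "Convolution powers of complex functions on $\mathbb Z$," *Math. Nachr.*, vol. 287, 2014.

[13] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

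[14] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, ser. 4, vol. 1, pp. 427–429, 1968.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[16] J. P. Bell and S. Gerhold, "On the positivity set of a linear recurrence sequence," *Israel J. Math.*, vol. 157, pp. 333–345, 2007.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[18] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. 43rd IEEE Conf. Decision and Control*, 2004, pp. 3998–4003.
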